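\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\wfomc}{\mbox{\sc wfomc}}
\newcommand{\Acy}{\mathit{Acyclic}(R)}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\tab}{\operatorname{tab}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bq}{{\bm q}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Counting DAGs with a Third Variable:\\ A Dichotomy for Neighbourhood Comparisons}
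\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Weighted First-Order Model Counting (WFOMC) over Directed Acyclic Graphs (DAGs) when a third variable is used to compare the neighbourhoods of two nodes. The condition that characterizes Markov equivalence classes of size one has this form. A \emph{comparison} is a binary predicate, defined by one universal quantifier over the remaining nodes, that holds whenever two nodes relate to all the remaining nodes in the same way. We classify all extensions of two-variable logic with counting quantifiers (C$^2$) by finitely many nontrivial comparisons. If the comparisons are nested equality tests on (possibly labelled) parent sets, or nested equality tests on child sets, then WFOMC over DAGs takes polynomial time for every fixed sentence, with no bound on the degrees. In every other case some sentence is $\#$P$_1$-hard, with the weights given as part of the input. Without acyclicity, every nontrivial comparison is hard in this sense. As an application, we count the DAGs that satisfy a C$^2$ constraint by the number of single-node interventions needed to identify them.
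\end{abstract}

\section{Introduction}
We determine which comparisons between the neighbourhoods of two nodes can be added to two-variable logic while keeping model counting over Directed Acyclic Graphs (DAGs) tractable. Weighted First-Order Model Counting (WFOMC) takes polynomial time in the domain size for every sentence of C$^2$, the two-variable logic with counting quantifiers \cite{kuzelka}. With three variables it can be $\#$P$_1$-hard \cite{beame}. Many conditions on DAGs lie between these two cases. They speak about two nodes $x$ and $y$, and use a third variable only to check that every other node treats $x$ and $y$ compatibly.

One such condition comes from causal inference. A DAG is \emph{essential}, that is, alone in its Markov equivalence class, exactly when no two adjacent nodes have the same parents among the other nodes. Bizzaro, Serafini and Malhotra \cite{bsm} point out that this is a three-variable sentence. They show that essential DAGs of bounded indegree can nevertheless be counted under C$^2$ constraints, in a time whose exponent grows with the bound. This raises a general question. Which uses of a third variable are tractable, and is the tractability due to the degree bound, to acyclicity, or to the form of the test?

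We answer the question for \emph{comparisons}. These are predicates of the form ``$\theta(x,y,z)$ holds for all $z\neq x,y$'', where $\theta$ is quantifier-free, each of its atoms contains $z$, and it is true whenever $z$ relates to $x$ and $y$ in the same way. They may mention any unary and binary symbols, and may occur anywhere in a C$^2$ sentence. We prove a dichotomy for finite sets of nontrivial comparisons (Theorem~\ref{thm:dichotomy}). Nested equality tests on labelled parent sets, or on labelled child sets, admit polynomial-time WFOMC over DAGs of arbitrary degree. Every other set has a $\#$P$_1$-hard sentence. In both statements the sentence is fixed, and the input consists of the domain size and the weights. Table~\ref{tab:examples} gives some instances. Acyclicity is indispensable: without it, every nontrivial comparison has a hard sentence (Corollary~\ref{cor:cyclic}).

\begin{table}[ht]
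\centering
\begin{tabular}{ll}
\toprule
Predicates added to C$^2$ & WFOMC over DAGs\\
\midrule
same parents & polynomial\\
same parents; same parents with the same edge labels & polynomial\\
same parents; same children & $\#$P$_1$-hard\\
same red parents & $\#$P$_1$-hard\\
same neighbours in the skeleton & $\#$P$_1$-hard\\
every parent of $x$ is a parent of $y$ & $\#$P$_1$-hard\\
\bottomrule
\end{tabular}
\caption{Instances of Theorem~\ref{thm:dichotomy}. Each test ignores $x$ and $y$ themselves. ``Polynomial'' refers to every sentence and ``hard'' to some sentence.}
\label{tab:examples}
\end{table}

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 develops the algorithm, and Section 5 proves the lower bounds and the dichotomy. Section 6 applies the algorithm to interventions, and Section 7 concludes.

\section{Related Work}
The closest result is that of \cite{bsm}, for C$^2$ with the axiom ``essential DAG of indegree at most $d$''. It builds on the acyclicity axiom of \cite{mbs}. Other tractable extensions of two-variable logic include trees \cite{trees}, linear orders with successor relations \cite{order,ordered}, and the fragments of \cite{kazemi,kuusisto}. On the negative side, \cite{tworel} prove hardness for two linear orders and for two acyclic relations. We know of no earlier classification of predicates that compare neighbourhoods.

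Inclusion--exclusion over the sources or sinks of a DAG goes back to \cite{robinson}, and \cite{steinsky} adapts it to essential DAGs. Extensional DAGs, whose nodes have pairwise distinct parent sets, are counted in \cite{policriti,wagner}. Our Proposition~\ref{prop:identity} is a common weighted generalization of these recurrences. The step that yields polynomial time is the change of variables in Proposition~\ref{prop:substitution}.

Our lower bounds follow the usual plan of simulating a Turing machine on a grid \cite{beame,tworel}. The idea of storing numbers in the sizes of equivalence classes comes from undecidability proofs for C$^2$ with two equivalence relations \cite{pratt}. The obstruction in Proposition~\ref{prop:three} is a failure of rectangularity, a property familiar from counting constraint satisfaction \cite{bulatov}.

\section{Background}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Bold letters are vectors of non-negative integers, ordered componentwise. We put
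\[
|\bk|=\sum_i k_i,\qquad \bk!=\prod_i k_i!,\qquad \binom{\bk}{\bq}=\prod_i\binom{k_i}{q_i},\qquad X^{\bk}=\prod_i X_i^{k_i}.
\]
We also put $\bk(i,j)=k_ik_j$ for $i<j$, and $\bk(i,i)=\binom{k_i}{2}$. All power series are formal. We use the \emph{product rule} for exponential generating functions: their product counts the ways of splitting a labelled set and placing one structure on each part.

\subsection{DAGs and Covered Edges}
The parent set of a node $x$ is $\pa(x)$. An edge $x\to y$ is \emph{covered}, or unprotected, if $\pa(y)=\pa(x)\cup\{x\}$. A DAG is essential if and only if it has no covered edge \cite{amp}.

\begin{remark}\label{rem:owner}
For a set $P$ of nodes of a DAG, at most one node $x$ satisfies $P=\pa(x)\cup\{x\}$, since two such nodes would be parents of each other. We call this node the \emph{owner} of $P$. In particular, at most one covered edge enters each node.
\end{remark}

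\subsection{First-Order Logic, Types and Tables}
Vocabularies are finite and consist of unary and binary symbols, one of which is the binary symbol $R$. FO$^2$ is first-order logic with equality and two variables. C$^2$ adds the quantifiers $\exists^{=k}$, $\exists^{\le k}$ and $\exists^{\ge k}$. The axiom $\Acy$ says that $R$ is the edge relation of a DAG.

The \emph{1-type} of an element lists the truth values of the atoms on that element alone. The \emph{table} $\tab(z,x)$ of two distinct elements lists the truth values of the atoms that involve both. If $\tab(z,x)=\tau$, we write $\tab(x,z)=\tau^\top$. We discard the 1-types containing $R(z,z)$, and the tables containing both $R(z,x)$ and $R(x,z)$. The remaining 1-types are numbered $1,\dots,u$. The remaining tables fall into three sets:
\begin{itemize}
\item the \emph{parent tables} $\cP$, which contain $R(z,x)$;
\item the \emph{child tables} $\cC$, which contain $R(x,z)$;
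\item the \emph{neutral tables} $\cN$, which include the table $\epsilon$ with all atoms false.
\end{itemize}
We abbreviate $\cP_0=\cP\cup\cN$ and $\cC_0=\cC\cup\cN$.

\subsection{Weighted First-Order Model Counting}
Each symbol has two rational weights, one for its true ground atoms and one for its false ones. The weight of an interpretation is the product over all ground atoms, and $\wfomc(\Psi,n)$ is the total weight of the models of $\Psi$ on $[n]$. A \emph{cardinality constraint} prescribes the number of true ground atoms of a symbol.

Throughout the paper the sentence is fixed. The input consists of $n$ in unary, the weights in binary, and the numbers in the cardinality constraints, if there are any. We use the following modular reduction.

\begin{theorem}[\cite{skolem,kuzelka}]\label{thm:modular}
For every C$^2$ sentence $\Phi$ there is a sentence $\Phi'=\forall xy.\,\phi(x,y)$ over a larger vocabulary, with $\phi$ quantifier-free, that has the following property. Let $\Lambda$ be any axiom on the original vocabulary, not necessarily first-order. Then $\wfomc(\Phi\land\Lambda,n)$, with or without cardinality constraints, can be computed in polynomial time with an oracle for $\wfomc(\Phi'\land\Lambda,n)$.
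\end{theorem}

The class $\#$P$_1$ consists of the functions that count the accepting runs of a nondeterministic polynomial-time Turing machine on unary inputs. It contains complete functions \cite{valiant,beame}. Hardness always refers to polynomial-time Turing reductions.

\section{Counting with Parent Comparisons}

\begin{definition}[Comparison]
A \emph{comparison} is a quantifier-free, equality-free formula $\theta(x,y,z)$ such that every atom of $\theta$ contains $z$, and $\theta(x,x,z)$ holds for all $z\ne x$ in all models of $\Acy$. It defines the predicate
\begin{equation}\label{eq:E}
E_\theta(x,y)\;\leftrightarrow\;\forall z.\,\big(z\neq x\land z\neq y\to\theta(x,y,z)\big).
\end{equation}
For a finite set $\Theta$ of comparisons, the logics C$^2[\Theta]$ and FO$^2[\Theta]$ may use the predicates $E_\theta$, for $\theta\in\Theta$, as atoms. These predicates carry no weights.
\end{definition}

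The value of $\theta$ depends only on the 1-type $i$ of $z$ and on the pair $(\tab(z,x),\tab(z,y))$. A comparison is therefore the same thing as a family $(\theta_i)_{i\in[u]}$ of reflexive binary relations on tables. We call it \emph{trivial} if every $\theta_i$ contains all pairs. We write $\theta\subseteq\theta'$ if $\theta_i\subseteq\theta'_i$ for all $i$.

\begin{definition}[Tame Set]
A comparison $\theta$ is a \emph{parent comparison} if every $\theta_i$ is an equivalence relation that has $\cC_0$ as one of its classes. It is a \emph{child comparison} if the same holds with $\cP_0$. A set $\Theta$ is \emph{tame} if its nontrivial members are linearly ordered by $\subseteq$ and are either all parent comparisons or all child comparisons.
\end{definition}

A parent comparison thus says that $x$ and $y$ have the same parents among the other nodes, and that the two edges from each such parent carry equivalent labels. Tameness can be checked by inspecting finitely many tables. It is unaffected by adding symbols to the vocabulary.

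\begin{example}\label{ex:same}
Let $E$ be defined by the parent comparison $R(z,x)\leftrightarrow R(z,y)$. The covered edges are the pairs that satisfy $R(x,y)\land E(x,y)$. Under $\Acy$, the sentences
\begin{gather*}
\forall xy.\,R(x,y)\to\neg E(x,y),\\
\forall xy.\,E(x,y)\to \big(x=y\lor R(x,y)\lor R(y,x)\big),\\
\forall y.\,(\exists x.\,R(x,y))\to\exists x.\,\big(R(x,y)\land E(x,y)\big)
\end{gather*}
define, respectively, essential DAGs, extensional DAGs, and the ancestor relations of rooted forests. With labelled edges, a child comparison can forbid duplicate nodes in a decision diagram.
\end{example}

Fix a tame set. We delete its trivial members and, reversing $R$ if necessary, assume that it is a chain $\theta^1\supseteq\dots\supseteq\theta^h$ of parent comparisons. By adding one comparison, we may also assume that $\theta^h$ relates no two distinct parent tables. Types and tables never include the symbols $E_\theta$.

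\begin{definition}[Decorated DAG]
A \emph{decorated DAG} is a DAG with a 1-type on each node and a parent table on each edge. The \emph{row} of a node $y$ is the map $\rho_y\colon\pa(y)\to\cP$ given by its incoming edges. The \emph{level} of two distinct nodes $x,y$ is the number of $\ell\in[h]$ for which $E_{\theta^\ell}(x,y)$ holds.
\end{definition}

Parent comparisons treat all tables in $\cC_0$ alike, so the decorated DAG determines the levels. The comparisons are symmetric and nested, so the level of a pair determines all its $E$-atoms.

Take rational parameters $a(i,\tau,j)$, $c_\ell(i,\tau,j)$ and $s_\ell(i,j)=s_\ell(j,i)$, where $i,j\in[u]$, $\tau\in\cP$ and $\ell\in[h]$. To a pair of level $L$ we attach the following factor:
\begin{itemize}
\item $\prod_{\ell\le L}s_\ell(i,j)$, if the nodes are nonadjacent and have types $i$ and $j$;
\item $\prod_{\ell\le L}c_\ell(i,\tau,j)$, if they form an edge from type $i$ to type $j$ with table $\tau$.
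\end{itemize}
Let $f(D)$ be the product of these factors over all pairs of a decorated DAG $D$. Fix a set of nodes with $k_i$ nodes of each type $i$, and define
\[
Z_\bk=\sum_D f(D)\prod_{\text{edges of }D}a(i,\tau,j),
\]
where $D$ ranges over the decorated DAGs on this typed set.

\begin{proposition}\label{prop:reduction}
Let $\phi$ be quantifier-free. Then $\wfomc(\forall xy.\,\phi(x,y)\land\Acy,n)$ reduces in polynomial time to computing the numbers $Z_\bk$ with $|\bk|=n$, for given parameters.
\end{proposition}

\begin{proof}
Let $w_i$ be the weight of the 1-type $i$ if it satisfies $\phi(x,x)$ with all $E_\theta(x,x)$ true, and $0$ otherwise. For a pair of types $i,j$ and level $L$, call a table \emph{allowed} if it satisfies $\phi(x,y)\land\phi(y,x)$. Let $r_L(i,j)$ be the total weight of the allowed neutral tables. For $\tau\in\cP$, let $b_L(i,\tau,j)$ be the weight of $\tau$ if it is allowed, and $0$ otherwise.

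Once the decorated DAG is fixed, the neutral tables of the nonadjacent pairs can be chosen independently. So the count is a sum over decorated DAGs of products, with a factor $w_i$ for each node and a factor $r_L$ or $b_L$ for each pair. Suppose that no $r_L$ or $b_L$ vanishes, and put $a=b_0/r_0$, $c_\ell=b_\ell/b_{\ell-1}$ and $s_\ell=r_\ell/r_{\ell-1}$. The count is then
\[
\sum_{|\bk|=n}\frac{n!}{\bk!}\,Z_\bk\prod_i w_i^{k_i}\prod_{i\le j}r_0(i,j)^{\bk(i,j)}.
\]
In general, add $\eta$ to every $r_L$ and $b_L$. The sum becomes a polynomial in $\eta$ of degree at most $\binom n2$, and only a bounded number of values of $\eta$ make an entry vanish. Evaluate the polynomial at $\binom n2+1$ other small integers and interpolate.
\end{proof}

We next group the factors of $f(D)$ by parent sets.

\begin{definition}[Context and Family]
A \emph{context} $\gamma$ is a set $P$ of typed nodes, possibly with a distinguished owner $x\in P$ and a row $\rho_x\colon P\setminus\{x\}\to\cP$. A \emph{family} in $\gamma$ is a finite set $K$ of further nodes, each with a type and a row $P\to\cP$. Its weight $f_\gamma(K)$ is the product of the factors of the pairs inside $K$ and of the edges from the owner, if there is one, to $K$.
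\end{definition}

The level of two members of $K$ is found by comparing their rows on $P$. The level of the owner $x$ and a member is found by comparing their rows on $P\setminus\{x\}$. Hence $f_\gamma(K)$ is well defined, and $f_\gamma(\emptyset)=1$.

Each set $P$ of nodes of $D$ has a context $\gamma(D,P)$, with the owner of Remark~\ref{rem:owner}, and a family $K_P=\{y:\pa(y)=P\}$. A pair of positive level either has equal parent sets or is a covered edge. Therefore
\begin{equation}\label{eq:factor}
f(D)=\prod_P f_{\gamma(D,P)}(K_P).
\end{equation}

The \emph{profile} $\bp(\rho)$ of a row $\rho$ is the vector whose entry $p_{i,\tau}$ counts the nodes $z$ of type $i$ with $\rho(z)=\tau$. We take a variable $Y_{j,\bp}$ for each type $j$ and profile $\bp$. For a node $y$, we write $Y_y$ for the variable given by its type and the profile of its row. Define
\[
A_\gamma=\sum_{m\ge0}\frac1{m!}\sum_{\text{families }K\text{ on }[m]}f_\gamma(K)\prod_{y\in K}Y_y .
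\]
This series has constant term $1$. It involves only the finitely many variables with $|\bp|=|P|$.

\begin{proposition}\label{prop:identity}
With $D$ ranging over all decorated DAGs on $[n]$,
\begin{equation}\label{eq:identity}
\sum_{n\ge0}\frac1{n!}\sum_D f(D)\prod_{y\in[n]}Y_y\prod_{P\subseteq[n]}A_{\gamma(D,P)}^{-1}=1 .
\end{equation}
\end{proposition}

\begin{proof}
The $n$-th summand has no terms of degree below $n$, so the sum is well defined. Define $g_\gamma$ on families recursively by $g_\gamma(\emptyset)=1$ and
\begin{equation}\label{eq:inverse}
\sum_{S\subseteq K}f_\gamma(K\setminus S)\,g_\gamma(S)=0\qquad\text{for }K\neq\emptyset .
\end{equation}
By the product rule, $A_\gamma^{-1}$ is the series obtained from $A_\gamma$ by replacing $f_\gamma$ with $g_\gamma$.

Expand all the inverses in \eqref{eq:identity}. A term consists of a decorated DAG $D'$ and one family for each set $P$ of its nodes. Attach the members of that family to $D'$ as new nodes with parent set $P$. This gives a decorated DAG $D$ and a set $S$ of sinks of $D$, with $D'=D-S$. Every such pair $(D,S)$ arises exactly once.

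If $K_P\neq\emptyset$ in $D$, then $P$ contains no sink. Deleting sinks changes no other row, so $\gamma(D-S,P)=\gamma(D,P)$. By the product rule and \eqref{eq:factor}, the left side of \eqref{eq:identity} equals
\[
\sum_{n\ge0}\frac1{n!}\sum_D\prod_{y\in[n]}Y_y
\prod_{P:\,K_P\ne\emptyset}\;\sum_{S_P}f_{\gamma(D,P)}(K_P\setminus S_P)\,g_{\gamma(D,P)}(S_P),
\]
where $S_P$ ranges over the sets of sinks of $D$ contained in $K_P$.

Let $n\ge1$, let $y$ be the last node of a longest directed path of $D$, and put $P=\pa(y)$. Every member of $K_P$ also ends a longest path, so it is a sink. By \eqref{eq:inverse}, the factor for this $P$ is zero. Only the term $n=0$ remains.
\end{proof}

The number of relevant variables in \eqref{eq:identity} grows with $n$, so we cannot afford to compare all coefficients. The same obstacle leads to the degree bound in \cite{bsm}. We avoid it by substituting series in only $u$ variables.

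The series $A_\gamma$ depends only on the isomorphism type of $\gamma$. We denote it by $A_\bq$ if there is no owner and $P$ has $q_i$ nodes of each type $i$. We denote it by $B_{j,\bp}$ if there is an owner, of type $j$ and with a row of profile $\bp$. In the second case the type vector of $P$ is determined by $j$ and $\bp$, and we call it $\bq(j,\bp)$.

\begin{proposition}\label{prop:substitution}
There are unique series $\hat Y_{j,\bp}\in\mathbb Q[[X_1,\dots,X_u]]$ without constant term such that
\begin{equation}\label{eq:fix}
\hat Y_{j,\bp}=X_j\,\frac{\hat B_{j,\bp}}{\hat A_{\bq(j,\bp)}}\,\prod_{i,\tau}a(i,\tau,j)^{p_{i,\tau}},
\end{equation}
where $\hat A$ and $\hat B$ result from substituting $\hat Y$ for $Y$. They satisfy
\begin{equation}\label{eq:master}
\sum_\bk Z_\bk\,\frac{X^\bk}{\bk!}\prod_{\bq\le\bk}\hat A_\bq^{\,-\binom{\bk}{\bq}}=1 .
\end{equation}
\end{proposition}

\begin{proof}
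Because of the factor $X_j$, the terms of degree $d$ on the right of \eqref{eq:fix} depend only on terms of lower degree in finitely many $\hat Y$. This gives existence and uniqueness.

Let $D$ have type vector $\bk$, and let $j_x$ and $\bp_x$ be the type and the profile of its node $x$. By Remark~\ref{rem:owner}, the map $x\mapsto\pa(x)\cup\{x\}$ is a bijection from the nodes to the sets that have an owner. Hence
\[
\prod_xY_x\prod_PA_{\gamma(D,P)}^{-1}
=\prod_x\frac{Y_{j_x,\bp_x}\,A_{\bq(j_x,\bp_x)}}{B_{j_x,\bp_x}}\;\prod_{\bq\le\bk}A_\bq^{-\binom\bk\bq}.
\]
We may substitute $\hat Y$ in \eqref{eq:identity}, since the $\hat Y$ have no constant term and only finitely many terms contribute to each degree. By \eqref{eq:fix}, the first product on the right becomes $X^\bk$ times the product of $a(i,\tau,j)$ over the edges of $D$. There are $n!/\bk!$ ways of assigning the types, and \eqref{eq:master} follows.
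\end{proof}

A context has exponentially many rows. Its series can still be computed efficiently, because the comparisons are nested.

\begin{proposition}\label{prop:cells}
Let $\gamma$ be a context on $d\le n$ nodes. Given the series $\hat Y_{j,\bp}$ with $|\bp|=d$ up to degree $n-d$, one can compute $\hat A_\gamma$ up to degree $n-d$ with $n^{O(1)}$ arithmetic operations.
\end{proposition}

\begin{proof}
Let $P$ be the node set of $\gamma$. For $\ell\in[h]$, an \emph{$\ell$-cell} is a class of rows $P\to\cP$ under coordinatewise $\theta^\ell$-equivalence. The only $0$-cell is the set of all rows. Each $\ell$-cell is a union of $(\ell+1)$-cells, and each $h$-cell is a single row.

Let $c(j,\rho)$ be the factor of the edge from the owner to a member of type $j$ and row $\rho$, or $1$ if there is no owner. Take new variables $T_1,\dots,T_u$. For an $\ell$-cell $\nu$, let $F_\nu$ be the exponential generating function of the families whose rows all lie in $\nu$, with the following weights. A member contributes $T_j\,c(j,\rho)\,\hat Y_{j,\bp(\rho)}$, and a pair of level $L$ contributes $\prod_{\ell<m\le L}s_m(i,j)$. Then $\hat A_\gamma$ is the series of the $0$-cell at $T_1=\dots=T_u=1$.

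Let $H_\ell$ be the operator that multiplies the coefficient of $T^\bk$ by $\prod_{i\le j}s_\ell(i,j)^{\bk(i,j)}$. Two rows in different $(\ell+1)$-cells of an $\ell$-cell $\nu$ have level exactly $\ell$. The product rule therefore gives
\begin{equation}\label{eq:cells}
F_{\{\rho\}}=\exp\Big(\sum_jT_j\,c(j,\rho)\,\hat Y_{j,\bp(\rho)}\Big)\quad(\ell=h),
\qquad
F_\nu=\prod_{\nu'}H_{\ell+1}F_{\nu'}\quad(\ell<h),
\end{equation}
where $\nu'$ ranges over the $(\ell+1)$-cells inside $\nu$.

Split $P$ into a bounded number of groups. The owner $x$, if present, is a group by itself. The other nodes $z$ are grouped by their type and, if there is an owner, by $\rho_x(z)$. Permutations within the groups preserve the context. So $F_\nu$ depends only on $\ell$ and on the \emph{shape} of $\nu$, which records how many nodes of each group are assigned to each $\theta^\ell$-class.

There are polynomially many shapes. The number $M$ of $(\ell+1)$-cells of a given shape inside $\nu$ is zero or a product of multinomial coefficients. The product in \eqref{eq:cells} is thus a product of polynomially many powers. A power of a series $F$ with constant term $1$ is computed, to the required degree, as $F^M=\sum_{m\le n}\binom Mm(F-1)^m$. Finally, the degree in $T$ of a term never exceeds its degree in $X$, so each truncated series has $O(n^{2u})$ coefficients.
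\end{proof}

Algorithm~\ref{alg:main} combines these steps. In its first loop, \eqref{eq:fix} gives $\hat Y_{j,\bp}$ up to degree $n-|\bp|$ from the series of two contexts on $|\bp|+1$ nodes. These are needed only up to degree $n-|\bp|-1$, so the previous iteration supplies them. The second loop compares coefficients in \eqref{eq:master}. All index vectors have a fixed length, so the number of arithmetic operations is polynomial.

\begin{algorithm}[ht]
\caption{Computing $Z_\bk$ for all $|\bk|\le n$}
\label{alg:main}
\begin{algorithmic}[1]
\For{$d=n,n-1,\dots,0$} \Comment{series truncated at degree $n-d$}
\State compute $\hat Y_{j,\bp}$ for $|\bp|=d$ by \eqref{eq:fix} \Comment{$0$ if $d=n$}
\State compute $\hat A_\bq$ for $|\bq|=d$, and $\hat B_{j,\bp}$ for $|\bp|=d-1$ \Comment{Proposition~\ref{prop:cells}}
\EndFor
\State $Z_{\bm 0}\gets1$
\For{$\bk$ with $1\le|\bk|\le n$, in order of increasing $|\bk|$}
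\State $Z_\bk\gets-\bk!\sum_{\bk'\le\bk,\;\bk'\ne\bk}\frac{Z_{\bk'}}{\bk'!}\,[X^{\bk-\bk'}]\prod_{\bq\le\bk'}\hat A_\bq^{\,-\binom{\bk'}{\bq}}$
\EndFor
\end{algorithmic}
\end{algorithm}

It remains to control the size of the numbers. Let $\Delta$ be a common denominator of the parameters. Each pair of nodes contributes at most $h+1$ parameters to a term of $Z_\bk$. So $\Delta^{(h+1)n^2}Z_\bk$ is an integer, and its absolute value has an explicit bound $Q$ of polynomial bit length. The algorithm inverts only $\Delta$, integers up to $n$, and series with constant term $1$. We can therefore run it modulo $2Q\,n!\,\Delta+1$ and recover $Z_\bk$ from the residue.

Now apply Theorem~\ref{thm:modular}, with $\Lambda$ the conjunction of $\Acy$ and the definitions \eqref{eq:E}, and then Proposition~\ref{prop:reduction} over the enlarged vocabulary. This proves the following.

\begin{theorem}\label{thm:easy}
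Let $\Theta$ be tame and let $\Phi$ be a C$^2[\Theta]$ sentence. Then $\wfomc(\Phi\land\Acy,n)$ can be computed in polynomial time, also under cardinality constraints.
\end{theorem}

\section{Hardness of the Remaining Comparisons}
We show that every set that is not tame can describe a grid, with the help of cardinality constraints. Positions in the grid are stored as sizes of sets. The required equations between these sizes are enforced all at once, by prescribing that a sum of squares is zero.

In this section, 1-types and tables refer only to $R$ and to the symbols occurring in $\Theta$. All other symbols are \emph{auxiliary} and do not affect the comparisons. \emph{Definable} means definable by a C$^2[\Theta]$ formula that does not depend on the size of the grid.

Let $m\ge2$ be an integer not divisible by $3$. The \emph{points} of the grid are the numbers $t\in[m^2]$. Its \emph{links} are the pairs of points $e=(t,t+d)$ with $d\in\{1,m\}$. We call $t$ the \emph{tail}, $t+d$ the \emph{head}, and $d$ the \emph{length} of $e$. The \emph{colour} of $t$ is $t\bmod3$, so the two ends of a link have different colours.

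\begin{definition}[Replica]
Let $\omega_m$ be models of $\Acy$ that can be constructed in time polynomial in $m$, and let $\mathcal L$ be a finite list of C$^2[\Theta]$ formulas. A \emph{replica} of $\omega_m$ is a model of $\Acy$ on the same domain in which each formula of $\mathcal L$ has as many satisfying assignments as in $\omega_m$. We say that $\Theta$ \emph{forces grids} if $\omega_m$ and $\mathcal L$ can be chosen so that every replica has the following two properties.
\begin{enumerate}
\item[(G1)] There are definable sets of $m^2$ points and, for $d\in\{1,m\}$, of $m^2-d$ links of length $d$. There are maps $\tail$ and $\head$ from links to points, given by fixed compositions of definable relations, that are injective on the links of each length.
\item[(G2)] Some integer function $\val$ on the points satisfies $\val(\head e)=\val(\tail e)+d$ for every link $e$ of length $d$.
\end{enumerate}
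\end{definition}

Any sentence true in all $\omega_m$, and the cardinality of any definable relation, passes to the replicas once we add a formula to $\mathcal L$. We call such facts \emph{inherited}. Each construction below uses finitely many of them, and these make up its list $\mathcal L$. The partition into sorts, the prescribed 1-types, and the tables permitted between sorts are always inherited. Unspecified tables are $\epsilon$. By reflexivity, a node with table $\epsilon$ to both $x$ and $y$ does not affect $E_\theta(x,y)$.

\begin{proposition}\label{prop:grid}
If $\Theta$ forces grids, then $\wfomc(\Phi\land\Acy,n)$ is $\#$P$_1$-hard for some FO$^2[\Theta]$ sentence $\Phi$.
\end{proposition}

\begin{proof}
In a replica, the links of length $1$ form disjoint paths and cycles. By (G2) there are no cycles. There are $m^2-1$ such links, so they form a single path through all points. Number the points along it. Then $\val(t)-t$ is constant, so every link of length $m$ has the form $(t,t+m)$. By (G1), each such pair occurs exactly once. Every replica thus contains the grid, which we read as an $m\times m$ array listed line by line.

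Fix a one-tape machine for a $\#$P$_1$-complete function. Given the input $1^N$, choose $m$ polynomial in $N$ and large enough that every run fits in the array. We describe the usual tableau of an accepting run with new unary symbols. Each point carries a tape symbol. A point scanned by the machine also carries the state and the chosen transition, and a halting configuration is repeated up to the last line. Runs and tableaux then correspond bijectively.

The first and last lines of the array are recognized by the absence of a link of length $m$ entering or leaving a point. The first column is marked by a symbol that is constant along these links and, in the first line, holds only at the first point. The input is an initial segment of the first line, whose size is set to $N$ by a cardinality constraint. All remaining conditions concern the symbols found by following fixed sequences of links from a point. They need only two variables, since one step along a definable relation $F$ is expressed by $\exists y.\,(F(x,y)\land\psi(y))$.

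Name the formulas of $\mathcal L$ by new symbols, and constrain their cardinalities to the values in $\omega_m$. The number of models is now the number of replicas times the number of accepting runs. The number of replicas is positive, as $\omega_m$ is one. To obtain it from the same sentence, add a unary flag that is constrained to be full or empty. When the flag is empty, the sentence requires all tableau symbols to be empty instead, and we set the input size to $0$. The quotient of the two counts is the number of accepting runs. Theorem~\ref{thm:modular} replaces the counting quantifiers and cardinality constraints by weights.
\end{proof}

There are four ways in which a set can fail to be tame. In the first, a comparison can test set inclusion.

\begin{proposition}\label{prop:three}
Let each of $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$ be contained in $\cP_0$ or in $\cC_0$. Suppose that, for some $\theta\in\Theta$ and some $i$, the relation $\theta_i$ contains $(\alpha,\beta')$, $(\alpha',\beta)$ and $(\alpha',\beta')$, but not $(\alpha,\beta)$. Then $\Theta$ forces grids.
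\end{proposition}

\begin{proof}
Take three sorts $\sX,\sY,\sZ$, the last of 1-type $i$. For $x\in\sX$, $y\in\sY$ and $z\in\sZ$, permit $\tab(z,x)\in\{\alpha,\alpha'\}$ and $\tab(z,y)\in\{\beta,\beta'\}$. All edges between $\sZ$ and $\sX$ have the same direction, and so do all edges between $\sZ$ and $\sY$. Hence $R$ is acyclic. Put
\[
\sigma(x)=\{z\in\sZ:\tab(z,x)=\alpha'\},\qquad\sigma(y)=\{z\in\sZ:\tab(z,y)=\beta\}.
\]
Then $E_\theta(x,y)$ holds if and only if $\sigma(y)\subseteq\sigma(x)$.

In $\omega_m$, the sort $\sZ$ consists of the points. The sort $\sY$ consists of the links $e$, with $\sigma(e)=\{\tail e,\head e\}$, and of $t$ \emph{tokens} at each point $t$, with $\sigma=\{t\}$. The sort $\sX$ has one \emph{probe} for each link $e$ and each token at an end of $e$, with $\sigma=\sigma(e)$. The \emph{side} of a probe says whether that end is the tail or the head. A token and its probes have the colour of its point. Auxiliary symbols record the roles, lengths, sides and colours, the maps $\tail$ and $\head$, and the link and the token of each probe.

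Property (G1) and the following facts are inherited.
\begin{itemize}
\item For a link, $\sigma$ consists of its two ends, and these have different colours. For a token, $\sigma$ consists of one point, of the token's colour.
\item A probe has $|\sigma|=2$. It has one link and one token, and is $E_\theta$-related to both. It has the same colour as its token and as the end of its link on its side.
\item For each length $d$, the token map is a bijection from the tail-side probes of links of length $d$ onto the tokens at tails of such links. The same holds for heads.
\end{itemize}
In a replica, a probe therefore has the same set $\sigma$ as its link, and its token lies at the end named by its side. Let $\val(t)$ be the number of tokens at $t$, and put $a_e=\val(\tail e)$ and $b_e=\val(\head e)$. By the injectivity in (G1), the link $e$ has exactly $a_e$ tail-side probes and $b_e$ head-side probes.

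The tokens $E_\theta$-related to a probe are those at the two ends of its link, and colours tell these ends apart. For each length and side, count the probes, and count the related probe--token pairs of equal and of different colours. This shows that the sums of $a_e$, $b_e$, $a_e^2$, $a_eb_e$ and $b_e^2$ over the links of length $d$ are inherited. Hence $\sum_e(b_e-a_e-d)^2$ has the same value as in $\omega_m$, where it is zero. This gives (G2).
\end{proof}

In the second case, a change of table is visible from both of its endpoints.

\begin{proposition}\label{prop:twosided}
Let $\theta,\theta'\in\Theta$, possibly equal, and let $\alpha,\alpha'\in\cP_0$. Suppose that, for some $i$ and $j$, the relation $\theta_i$ relates $\alpha$ and $\alpha'$ in neither order, and $\theta'_j$ relates $\alpha^\top$ and $\alpha'^\top$ in neither order. Then $\Theta$ forces grids.
\end{proposition}

\begin{proof}
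Take a sort $\sX$ of 1-type $i$ and a sort $\sY$ of 1-type $j$, and permit $\tab(x,y)\in\{\alpha,\alpha'\}$. All edges go from $\sX$ to $\sY$. Call $x$ and $y$ \emph{joined} if $\tab(x,y)=\alpha$. Both $E_{\theta'}$ on $\sX$ and $E_\theta$ on $\sY$ express ``joined to the same elements''. In every replica they are thus equivalence relations, and two of their classes are joined either completely or not at all.

In $\omega_m$, there is a set $\sX_t$ of $t$ elements for each point $t$. For each link $e=(t,t+d)$ there is a set $\sY_e$ of $t+d$ elements, joined to $\sX_t$ and $\sX_{t+d}$. Distinct links have distinct pairs of ends, and distinct points lie on distinct sets of links. So these sets are exactly the classes. One marked element of each class serves as the point or the link. The elements of $\sX_t$ carry the colour of $t$. Those of $\sY_e$ carry the length of $e$ and the colour of its head.

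It is inherited that each class has one mark, and that colours and lengths are constant on classes. It is also inherited that each link is joined to exactly one point of its own colour, its head, and to exactly one point of another colour, its tail. Property (G1) is inherited as well.

Let $\val(t)$ be the size of the class of $t$. Let $n_e$ be the size of the class of $e$, and put $a_e=\val(\tail e)$. Over the links of length $d$, the sum $\sum n_ea_e$ counts the joined pairs with different colours and length $d$. The sums $\sum n_e$ and $\sum n_e^2$ count the elements and the equivalent pairs of a definable subset of $\sY$. Since $\tail$ is injective, $\sum a_e$ and $\sum a_e^2$ do the same for a definable subset of $\sX$. So $\sum_e(n_e-a_e-d)^2$ is inherited, and it is zero. In the same way $\sum_e(n_e-\val(\head e))^2=0$. Together these give (G2).
\end{proof}

The last two cases share a construction. Let $\sX$ contain the points, $t$ tokens for each point $t$, and a \emph{bundle} for each link $e=(t,t+d)$. The bundle consists of $t+d$ \emph{exits} and $t+d$ \emph{entries}, all marked with the length of $e$. One exit and one entry of the bundle are marked as \emph{first}. Auxiliary unary symbols record all these roles. Let $\approx$ be the equivalence relation in which the class of $t$ consists of $t$, its tokens, the exits of the links with tail $t$, and the entries of the links with head $t$.

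\begin{proposition}\label{prop:bundles}
Let $\omega_m$ contain this sort $\sX$, with $\approx$ definable. Suppose that in every replica $\approx$ is an equivalence relation on $\sX$, and that the exits and entries can be partitioned into bundles such that:
\begin{enumerate}
\item each bundle has a single length, equally many exits and entries, one first exit and one first entry;
\item the exits of a bundle lie in one $\approx$-class, and so do its entries;
\item the relation that pairs the first exit and the first entry of each bundle is definable.
\end{enumerate}
Then $\Theta$ forces grids.
\end{proposition}

\begin{proof}
It is inherited that each class contains one point and, for each length, at most one first exit and at most one first entry. Take the first exits as links. The tail of a link is the point in its class, and its head is the point in the class of the paired first entry. With the inherited cardinalities, this gives (G1).

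Let $\val(t)$ be the number of tokens in the class of $t$. For a class $K$ with a first exit of length $d$, put
\[
\delta(K)=\#\{\text{exits of length $d$ in }K\}-\#\{\text{tokens in }K\}-d\cdot\#\{\text{points in }K\}.
\]
The union of these classes is definable. Expanding the squares writes $\sum_K\delta(K)^2$ as a linear combination of numbers of $\approx$-related pairs with prescribed roles in this union. The sum is therefore inherited, and it is zero. Likewise, a class with a first entry of length $d$ has as many entries of length $d$ as tokens.

The exits of length $d$ in a class belong to a single bundle, because each bundle that contributes one also contributes its first exit. The same holds for entries. So the bundle of a link $e$ has $\val(\tail e)+d$ exits and $\val(\head e)$ entries. These numbers are equal, which is (G2).
\end{proof}

\begin{proposition}\label{prop:incomparable}
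If $\Theta$ contains two parent comparisons $\theta,\theta'$ with $\theta\not\subseteq\theta'$ and $\theta'\not\subseteq\theta$, then $\Theta$ forces grids.
\end{proposition}

\begin{proof}
Choose $(\alpha,\alpha')\in\theta'_i\setminus\theta_i$ and $(\beta,\beta')\in\theta_j\setminus\theta'_j$. All four are parent tables, since $\cC_0$ is a class of each of these relations. Add to $\sX$ a sort $\sZ$ of 1-type $i$ with $\tab(z,x)\in\{\alpha,\alpha'\}$, and a sort $\sZ'$ of 1-type $j$ with $\tab(z,x)\in\{\beta,\beta'\}$. All edges go from $\sZ\cup\sZ'$ to $\sX$.

On $\sX$, the predicate $E_\theta$ means equal tables towards $\sZ$, and $E_{\theta'}$ means equal tables towards $\sZ'$. Both are equivalence relations in every replica. In $\omega_m$ we can realize any two partitions, by using one element of $\sZ$ or $\sZ'$ for each class. Make $E_\theta$ equal to $\approx$, and make each bundle a class of $E_{\theta'}$. Add an auxiliary bijection from exits to entries that is contained in $E_{\theta'}$.

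In a replica, take as bundles the classes of $E_{\theta'}$ on the exits and entries. The bijection shows that each has equally many of both. The other hypotheses of Proposition~\ref{prop:bundles} are inherited or immediate.
\end{proof}

In the last case, a comparison ignores some parents. The ignored edges can then carry a linear order.

\begin{proposition}\label{prop:partial}
Let $\theta\in\Theta$ be nontrivial, and let each of its relations be an equivalence in which the class of $\epsilon$ contains $\cC_0$. If $(\beta,\epsilon)\in\theta_j$ for some $j$ and some $\beta\in\cP$, then $\Theta$ forces grids.
\end{proposition}

\begin{proof}
As $\theta$ is nontrivial, $(\alpha,\epsilon)\notin\theta_i$ for some $i$ and some $\alpha\in\cP$. Give $\sX$ the 1-type $j$, and permit only the tables $\beta$ and $\beta^\top$ inside it. Add a sort $\sZ$ of 1-type $i$ with $\tab(z,x)\in\{\alpha,\epsilon\}$.

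In every replica, $R$ is an acyclic tournament on $\sX$, that is, a linear order. The tables $\beta$ and $\beta^\top$ are $\theta_j$-equivalent, so $E_\theta$ on $\sX$ means equal tables towards $\sZ$. It is thus an equivalence relation, and in $\omega_m$ we make it equal to $\approx$. We order $\sX$ in $\omega_m$ so that each bundle is an interval. The interval starts with the first exit and the first entry, and continues by alternating exits and entries.

For a definable set $U\subseteq\sX$, add an auxiliary symbol for the successor function of $U$, as in \cite{order}. It is inherited that this symbol is an injection from $U\setminus\{\max U\}$ to $U$ that sends each element to a larger one. By downward induction, it is the successor function in every replica. Do this for the set of exits, the set of entries, and their union. The following facts are then inherited.
\begin{itemize}
\item Exits and entries alternate, starting with a first exit and ending with an entry.
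\item The entry that follows an exit has the same length, and is first exactly when the exit is.
\item An exit that is not first has the same length and $\approx$-class as the preceding exit. The same holds for entries.
\end{itemize}
Cut the sequence of exits and entries before each first exit. The pieces are bundles as required by Proposition~\ref{prop:bundles}.
\end{proof}

These four cases are exhaustive, and we obtain the main result.

\begin{theorem}\label{thm:dichotomy}
Let $\Theta$ be a finite set of comparisons. Consider the problem of computing $\wfomc(\Phi\land\Acy,n)$ from $n$ in unary and the weights.
\begin{enumerate}
\item If $\Theta$ is tame, the problem can be solved in polynomial time for every C$^2[\Theta]$ sentence $\Phi$.
\item Otherwise, it is $\#$P$_1$-hard for some FO$^2[\Theta]$ sentence $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:easy}. By Proposition~\ref{prop:grid}, it suffices to show that a set $\Theta$ that does not force grids is tame.

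Call $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ a \emph{square} if each factor is a two-element subset of $\cP_0$ or of $\cC_0$. By Proposition~\ref{prop:three}, no relation $\theta_i$ contains exactly three pairs of a square.

\emph{Step 1: each $\theta_i$ restricts to an equivalence relation on $\cP_0$ and on $\cC_0$.} It is reflexive. The square $\{\tau,\mu\}\times\{\tau,\mu\}$ then gives symmetry. If $(\tau,\mu)$ and $(\mu,\tau')$ lie in $\theta_i$, with $\mu\neq\tau,\tau'$, then the square $\{\tau,\mu\}\times\{\mu,\tau'\}$ gives $(\tau,\tau')\in\theta_i$.

\emph{Step 2: either every $\theta_i$ has a single class on $\cC_0$, or every $\theta_i$ has a single class on $\cP_0$.} Here $\theta$ ranges over $\Theta$. Suppose instead that $\theta_i$ has several classes on $\cP_0$ and $\theta'_j$ has several on $\cC_0$. After transposing the second relation, we have two equivalences on $\cP_0$, each with several classes. Some pair is separated by both. Indeed, take $\tau,\tau'$ separated by the first. If the second does not separate them, it separates both from some $\mu$, and the first separates $\mu$ from $\tau$ or from $\tau'$. This contradicts Proposition~\ref{prop:twosided}. Reversing $R$ if necessary, we assume the first alternative.

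\emph{Step 3: each $\theta_i$ is an equivalence relation.} Let $\kappa\in\cC$ and $\pi\in\cP$. The pairs $(\kappa,\epsilon)$ and $(\epsilon,\epsilon)$ of the square $\{\kappa,\epsilon\}\times\{\epsilon,\pi\}$ lie in $\theta_i$. Hence $(\kappa,\pi)\in\theta_i$ if and only if $(\epsilon,\pi)\in\theta_i$. The same holds with the coordinates exchanged. So $\theta_i$ arises from its restriction to $\cP_0$ by adding $\cC$ to the class of $\epsilon$.

\emph{Step 4.} By Proposition~\ref{prop:partial}, if $\theta$ is nontrivial then the class of $\epsilon$ is exactly $\cC_0$ for every 1-type. So the nontrivial members of $\Theta$ are parent comparisons. By Proposition~\ref{prop:incomparable}, they are linearly ordered.
\end{proof}

\begin{corollary}\label{cor:cyclic}
Let $\theta$ be a nontrivial comparison that does not mention $R$. Then $\wfomc(\Phi,n)$, with no acyclicity axiom and with the weights in the input, is $\#$P$_1$-hard for some FO$^2[\{\theta\}]$ sentence $\Phi$.
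\end{corollary}

\begin{proof}
Some $\theta_i$ omits a pair of neutral tables. Apply Steps 1 and 2 inside $\cN$, which is closed under transposition. They yield the hypothesis of Proposition~\ref{prop:three} or of Proposition~\ref{prop:twosided}, with neutral tables only. Then $R$ is empty in $\omega_m$, so the proof of Proposition~\ref{prop:grid} works with $\forall xy.\,\neg R(x,y)$ in place of the axiom.
\end{proof}

\begin{remark}
Proposition~\ref{prop:three} uses reflexivity only for the pair $(\epsilon,\epsilon)$. It therefore also gives hardness for the predicates ``no common parent'' and ``no common child'', which are not comparisons.
\end{remark}

\section{Counting DAGs by Number of Interventions}
The \emph{verification number} of a DAG is the least number of single-node interventions that, together with its Markov equivalence class, determine all its edge directions. Essential DAGs are those with verification number zero. By \cite{choo}, the verification number is the minimum size of a vertex cover of the covered edges.

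Let $E$ be as in Example~\ref{ex:same}, take a new unary symbol $I$, and consider
\begin{equation}\label{eq:cover}
\forall x.\;I(x)\leftrightarrow\exists y.\,\big(R(x,y)\land E(x,y)\land\neg I(y)\big).
\end{equation}
On a DAG exactly one set $I$ satisfies \eqref{eq:cover}, by induction from the sinks. This set meets every covered edge. For each $x\in I$, choose a covered edge from $x$ to a node outside $I$. By Remark~\ref{rem:owner} the chosen edges are pairwise disjoint, so $I$ is a minimum cover. A cardinality constraint on $I$ and Theorem~\ref{thm:easy} give the following.

\begin{corollary}
Fix a C$^2$ sentence $\Phi$. Given $n$ and $k$, the total weight of the models of $\Phi\land\Acy$ on $[n]$ with verification number $k$ can be computed in polynomial time.
\end{corollary}

The case $k=0$ is the theorem of \cite{bsm} without the bound on the indegrees.

When there is no constraint, \eqref{eq:master} takes a closed form. Let $v_n(t)$ be the polynomial whose coefficient of $t^k$ counts the DAGs on $[n]$ with verification number $k$. Proposition~\ref{prop:substitution} holds for any finite set of types. Take three types $o,+,-$, a single parent table, $h=1$ and $a=s_1=1$. Let $c_1$ be $0$ on edges from type $o$ or $-$ to type $o$, and $1$ otherwise. Put $X_o=X$, $X_+=tX$ and $X_-=-tX$.

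Let $I$ be the set of nodes of type $+$ or $-$. Apart from its factor $X$, a node of $I$ contributes $t$ if it has a covered edge to a node outside $I$, and $t-t=0$ otherwise. A node outside $I$ contributes $0$ and $1$ in these two cases. So only the solution of \eqref{eq:cover} survives, with weight $t^{|I|}$.

The system \eqref{eq:fix} has a solution that does not depend on the profile:
\[
\hat Y_o=Xe^{-\hat Y_o},\qquad\hat Y_+=tX,\qquad\hat Y_-=-t\hat Y_o,\qquad\hat A_\bq=e^{\hat Y_o+\hat Y_++\hat Y_-}.
\]
Thus $\hat Y_o$ is the Lambert series $W(X)=\sum_{r\ge1}(-r)^{r-1}X^r/r!$, and \eqref{eq:master} becomes
\begin{equation}\label{eq:lambert}
\sum_{n\ge0}v_n(t)\,\frac{X^n}{n!}\,\exp\!\Big(-2^n\big(tX+(1-t)W(X)\big)\Big)=1 .
\end{equation}
At $t=1$ this is the recurrence of \cite{robinson} for all DAGs. At $t=0$, after substituting $X=We^W$, it is the recurrence of \cite{steinsky} for essential DAGs. Table~\ref{tab:values} lists the first values.

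\begin{table}[ht]
\centering
\begin{tabular}{c|rrr|r}
$n\backslash k$ & 0 & 1 & 2 & total\\
\midrule
2 & 1 & 2 & & 3\\
3 & 4 & 21 & & 25\\
4 & 59 & 400 & 84 & 543\\
5 & 2616 & 19225 & 7440 & 29281
\end{tabular}
\caption{DAGs on $n$ nodes with verification number $k$, obtained from \eqref{eq:lambert}. The column $k=0$ and the totals agree with the known numbers of essential DAGs and of all DAGs.}
\label{tab:values}
\end{table}

\section{Conclusion}
We have classified the extensions of C$^2$ over DAGs by finite sets of comparisons. Unless every function in $\#$P$_1$ can be computed in polynomial time, the tame sets are exactly those for which every sentence can be counted in time polynomial in the domain size and the length of the weights. The three-variable definition of essential DAGs is tractable because it tests entire parent sets for equality in an acyclic graph, and no degree bound is needed. Two questions remain open. One is whether the lower bounds hold with fixed weights. The other is how to classify the predicates of the form \eqref{eq:E} when $\theta$ need not be reflexive.

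\end{document}
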